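\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}

\newcommand{\scX}{\mathcal{X}}
\newcommand{\scH}{\mathcal{H}}
\newcommand{\scF}{\mathcal{F}}
\newcommand{\scT}{\mathcal{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\title{Exact Support, Strong Consistency and Contraction Rates\\ for Joint Estimation of Quantile Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Tokdar introduced a Gaussian process prior on non-crossing quantile planes over a convex predictor domain, and proved weak posterior consistency under smoothness, separation and tail conditions. We determine the Kullback--Leibler support of this prior exactly. It consists of the laws with non-crossing linear quantiles for which $\log(1+|Y|)$ and the positive part of the log conditional density are integrable. At every such law the posterior is almost surely consistent in Hellinger distance. When the latent curves have H\"older smoothness $\alpha\ge1$, the worst case contraction rate is $n^{-2\alpha/(4\alpha+3)}$ up to logarithmic factors, with bounds in both directions. The prior is therefore not minimax. Changing two hyperpriors gives the minimax rate $n^{-\alpha/(2\alpha+1)}$ up to a logarithmic factor, without knowledge of $\alpha$. All results hold for any number of predictors and any shape of the convex domain, and retain the improper prior on location and scale.
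\end{abstract}

\section{Introduction}

Linear quantile regression \citep{KB78} describes a conditional quantile of a response $Y$ as an affine function of predictors $X\in\scX\subset\bbR^p$,
\begin{equation}\label{eq:qr}
Q(t|x)=\beta_0(t)+x^T\beta(t).
\end{equation}
If \eqref{eq:qr} is imposed at all levels $t\in(0,1)$ and the planes do not cross over $\scX$, it specifies the whole conditional law and permits likelihood based inference. \citet{Reich11} developed such a model on rectangles, and \citet{TK12} did so for a single predictor. \citet{YT17} found a parametrization that works on every bounded convex $\scX$ and placed Gaussian process priors on its free curves. Their construction also underlies the spatial model of \citet{CT21}.

The large sample justification of this method is Theorem 4 of \citet{YT17}. It assumes that the true coefficient curves are differentiable, that $\dot\beta/\dot\beta_0$ extends continuously to $[0,1]$, that $1+x^T\dot\beta/\dot\beta_0$ is bounded away from zero, and that each response tail is of one of two types. It concludes that the truth is in the Kullback--Leibler support of the prior, which is the condition of \citet{Schwartz65} for weak consistency. It does not address convergence of the conditional densities, or rates.

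Stronger conclusions are available for related priors. \citet{Rod19}, extending \citet{HW09}, prove Hellinger consistency for quantile pyramids whose depth is made to grow slowly with the sample size. \citet{Shi17} reports preliminary work on rates for the Yang--Tokdar model: a rate for the induced density estimation model, and prior mass and entropy estimates for a truncated regression model. For density estimation without predictors, \citet{TJC22} obtain near minimax rates with a similar transformed Gaussian process, following \citet{vdVvZ09}. Their theory fixes the amplitude of the process and confines the scale and tail parameters to a compact set.

Such restrictions remove the main difficulty. Yang and Tokdar give the amplitudes polynomial tails, so a set of prior probability $1-e^{-cn}$ must contain curves of exponential size. These curves are then exponentiated and composed with one another. The resulting densities have narrow ridges whose positions move with $x$. In addition, location and scale have an improper prior, so they cannot be truncated at a small cost in prior mass.

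In this paper we analyze the prior without these restrictions. Section \ref{s:cons} replaces the assumptions of Yang and Tokdar by a necessary and sufficient condition for Kullback--Leibler support, and proves Hellinger consistency under that condition alone. Section \ref{s:rates} identifies the contraction exponent, shows that it falls short of the minimax exponent, and gives a modification that closes the gap. To our knowledge none of these results was previously available. The main tool is a family of tests that treats ridges separately from the regular part of a density, and uses the non-crossing property to count their possible positions.

\section{A Gaussian process model for non-crossing planes}

\subsection{Parametrization}

Let $\scX$ be compact and convex with $0$ in its interior, and let $X$ have a Lebesgue density $f_X$ on $\scX$. Write $z=(1,x^T)^T$, $\theta=(\beta_0,\beta^T)^T$, $Q(t|x)=z^T\theta(t)$ and $q(t|x)=z^T\dot\theta(t)$. For $v\in\bbR^p\setminus\{0\}$ put
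\[
a(v)=\sup_{x\in\scX}\frac{-x^Tv}{\|v\|},\qquad S(v)=\frac{v}{\sqrt{1+\|v\|^2}},\qquad H(v)=\frac{S(v)}{a(v)},
\]
and let $S(0)=H(0)=0$. The function $a$ is constant on rays, and is positive and Lipschitz on the unit sphere. Hence $H$ is a bi-Lipschitz function of $S$. It is a bounded Lipschitz homeomorphism of $\bbR^p$ onto $\{h:\min_{x\in\scX}(1+x^Th)>0\}$, and
\begin{equation}\label{eq:H}
1+x^TH(v)\ge1-\rho\|S(v)\|\qquad\text{for }x\in\rho\scX,\ 0<\rho\le1.
\end{equation}

The model of \citet{YT17} has parameter $\vartheta=(\gamma,\sigma,\omega)$, consisting of a location $\gamma=(\gamma_0,\dots,\gamma_p)^T$, a scale $\sigma>0$ and a shape $\omega=(\nu,w_0,w)$. Here $\nu>0$, $w=(w_1,\dots,w_p)^T$, and each $w_j\in C[0,1]$. With $F_\nu$ the Student $t_\nu$ distribution function and $\zeta(t)=\int_0^te^{w_0}/\int_0^1e^{w_0}$, the planes are given by
\[
\theta(1/2)=\gamma,\qquad \dot\beta_0(t)=\sigma\frac{d}{dt}F_\nu^{-1}(\zeta(t)),\qquad \dot\beta(t)=\dot\beta_0(t)H(w(\zeta(t))).
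\]
They determine a joint density $f_\vartheta(x,y)=f_X(x)f_\vartheta(y|x)$.

A second description will be useful. Set
\[
\mu=\gamma_0-\sigma F_\nu^{-1}(\zeta(1/2)),\quad G(y)=F_\nu\Big(\frac{y-\mu}\sigma\Big),\quad \xi=\mu+i\sigma\sqrt\nu,\quad \psi(y)=(\nu+1)\log|y-\xi|.
\]
Then $G\circ\beta_0=\zeta$ and $\dot G\propto e^{-\psi}$, so that
\begin{equation}\label{eq:ode}
\log\dot\beta_0(t)=w_0(t)+\psi(\beta_0(t))+\text{const},\qquad
\beta(t)=\beta(1/2)+\int_{\gamma_0}^{\beta_0(t)}H(w(G(y)))\,dy.
\end{equation}

\subsection{Prior specification}

Location and scale receive the improper measure $d\gamma\,d\sigma/\sigma$. The prior $\Pi$ is its product with a probability law $\pi$ for $\omega$. Under $\pi$, $w_j(t)=\kappa_jW_j(\lambda_jt)$, where $W_j$ is a centered Gaussian process with covariance $e^{-(t-t')^2}$, and $\nu$ and all $W_j,\kappa_j,\lambda_j$ are independent. We assume that $\nu$ has a positive continuous density on $(0,\infty)$ with an exponentially decaying upper tail. This covers the logistic law for $\nu/6$ stated by Yang and Tokdar, which we read as restricted to the positive half line. We consider two choices of hyperpriors, each with arbitrary fixed hyperparameters.
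\begin{itemize}
\item The \emph{original prior} is that of Yang and Tokdar: $\kappa_j^2$ is inverse gamma, and $\exp(-h_0^2\lambda_j^2)$ has a beta law for a fixed $h_0>0$.
\item In the \emph{modified prior}, $\kappa_j$ and $\lambda_j\log(1+\lambda_j)$ have gamma laws. This bandwidth tail is of the kind used by \citet{vdVvZ09}.
\end{itemize}
Neither prior depends on the sample size.

\section{Posterior consistency}\label{s:cons}

Let $(X_i,Y_i)$, $i\ge1$, be independent with density $f^*(x,y)=f_X(x)f^*(y|x)$, and let $\Pi_n$ be the posterior given $n$ observations. Probability and expectation under $f^*$ are denoted by $\bbP^*$ and $\E^*$. Write $d_{KL}(f,g)=\int f\log(f/g)$ and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The KL support of $\Pi$ is the set of $f^*$ with $\Pi\{d_{KL}(f^*,f_\vartheta)<\epsilon\}>0$ for every $\epsilon>0$.

\begin{theorem}\label{th:support}
For either prior, $f^*$ is in the KL support if and only if all of the following hold.
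\begin{enumerate}
\item[(i)] There is $\theta^*:(0,1)\to\bbR^{p+1}$ such that $t\mapsto z^T\theta^*(t)$ is nondecreasing for every $x\in\scX$, and is the quantile function of $f^*(\cdot|x)$ for $f_X$-almost every $x$.
\item[(ii)] $\E^*\log(1+|Y|)<\infty$.
\item[(iii)] $\E^*\log^+f^*(Y|X)<\infty$.
\end{enumerate}
\end{theorem}

Condition (i) says only that \eqref{eq:qr} is correctly specified. The planes may meet on the boundary of $\scX$, as they do when $X$ is uniform on $[-1,1]$ and $Y=(1+X)\varepsilon$ with independent normal $\varepsilon$. The density may be unbounded, as for gamma errors with shape less than one. The coefficient curves may have jumps, and $\dot\beta^*/\dot\beta_0^*$ need not converge in the tails. Each of these cases is excluded by Theorem 4 of \citet{YT17}.

For a general prior, KL support does not imply consistency in a strong metric \citep{BSW99}. For these priors it does.

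\begin{theorem}\label{th:strong}
For either prior, $\Pi_n$ is almost surely proper for $n\ge p+2$. If $f^*$ satisfies (i)--(iii), then $\Pi_n\{d_H(f_\vartheta,f^*)>\epsilon\}\to0$ almost surely for every $\epsilon>0$.
\end{theorem}

The two theorems are proved in Appendices \ref{a:support} and \ref{a:upper}.

\section{Posterior contraction rates}\label{s:rates}

We measure smoothness through the latent curves.

\begin{defn}
For $\alpha\ge1$ and $L>0$, $\scH(\alpha,L)$ is the set of $f_\vartheta$ for which $\|\gamma\|$, $|\log\sigma|$, $|\log\nu|$ and the H\"older norms $\|w_j\|_{C^\alpha[0,1]}$, $0\le j\le p$, are all at most $L$.
\end{defn}

For $0<\tau<1/2$ let $\|\theta\|_\tau=\sup_{\tau\le t\le1-\tau}\|\theta(t)\|+\int_\tau^{1-\tau}\|\dot\theta(t)\|dt$. This norm controls the coefficient curves together with their derivatives.

\begin{theorem}\label{th:upper}
Let $f_X$ be bounded, $\alpha\ge1$ and $L>0$, and put
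\[
\epsilon_n=\begin{cases}n^{-2\alpha/(4\alpha+3)}&\text{for the original prior},\\ (n/\log n)^{-\alpha/(2\alpha+1)}&\text{for the modified prior}.\end{cases}
\]
For a sufficiently large constant $C$,
\[
\sup_{f^*\in\scH(\alpha,L)}\E^*\,\Pi_n\big\{d_H(f_\vartheta,f^*)>C\epsilon_n\sqrt{\log n}\big\}\to0.
\]
For each fixed $\tau$, the same holds with $\|\theta-\theta^*\|_\tau$ in place of $d_H(f_\vartheta,f^*)$.
\end{theorem}

Neither exponent depends on $p$ or on $\scX$, and neither can be improved.

\begin{theorem}\label{th:lower}
Let $f_X$ be bounded, $\alpha\ge1$ and $L>0$. There is $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] For the original prior,
\[
\inf_{f^*\in\scH(\alpha,L)}\E^*\,\Pi_n\big\{d_H(f_\vartheta,f^*)\le c\,n^{-2\alpha/(4\alpha+3)}(\log n)^{-\alpha}\big\}\to0.
\]
\item[(b)] For large $n$, every estimator $\hat f$ satisfies $\sup_{f^*\in\scH(\alpha,L)}\E^*d_H(\hat f,f^*)\ge c\,n^{-\alpha/(2\alpha+1)}$.
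\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{a:upper} and \ref{a:lower}. Part (b) is the classical bound for univariate density estimation, embedded in the present model.

The exponent $2\alpha/(4\alpha+3)$ has a simple informal explanation. The process $\kappa W(\lambda\,\cdot)$ reaches frequencies up to $N\approx\lambda\sqrt{\log\kappa}$. Under the original prior, the bandwidth costs $\lambda^2$ in log probability, and steering $N$ coefficients to prescribed values costs $N\log\kappa\approx N^3/\lambda^2$. The least total cost is of order $N^{3/2}$. Equating it with $nN^{-2\alpha}$ gives the rate. Under the modified prior the cost is $N\log N$.

\section{Discussion}

The original prior is strongly consistent on its whole KL support, but it loses a power of $n$ on H\"older classes. The loss is due to the hyperpriors, since the same parametrization attains the minimax exponent when they are changed.

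Our results concern the exact prior and likelihood on a fixed $\scX$, as does the theorem of Yang and Tokdar, and not the grid approximations used in computation. The classes $\scH(\alpha,L)$ have polynomial response tails of unknown index, and we give no rates for other tails or for $\alpha<1$. A logarithmic gap separates the upper and lower bounds, and the unfavorable truth in Theorem \ref{th:lower}(a) may depend on $n$. Finally, the lower bounds are for densities. They do not rule out faster posterior convergence of $\theta(t)$ at a fixed level.

\begin{appendices}
\section{Technical details}

Positive constants $c,C$ may change from line to line. They may depend on $\scX$, $f_X$, the prior and quantities declared fixed. Let $e_D(g)$ be the uniform distance on $[0,1]$ from $g$ to the polynomials of degree at most $D$. Since $X$ has a density, compactness of the unit sphere gives $c_X>0$ such that, with $Z=(1,X^T)^T$,
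\begin{equation}\label{eq:cX}
\bbP^*(|Z^Tv|>c_X\|v\|)>1/2\qquad\text{for all }v\ne0.
\end{equation}
We use the following standard facts; see \citet{GvdV17} for the first two and \citet{vdVW96} for the third.
\begin{enumerate}
\item[(F1)] (Le Cam, Birg\'e.) If a convex set of densities is at Hellinger distance at least $\sqrt s$ from $f^*$, some test of $f^*$ against it, based on $n$ observations, has both error probabilities at most $e^{-ns/2}$.
\item[(F2)] Let $I_n=\int\prod_{i\le n}(f/f^*)(X_i,Y_i)\,d\Pi'(f)$ for a probability measure $\Pi'$. If $f^*$ is in the KL support of $\Pi'$, then $e^{n\delta}I_n\to\infty$ almost surely for every $\delta>0$. If $\Pi'$ is carried by densities with $d_{KL}(f^*,f)\le\epsilon^2$ and $\E^*\log^2(f^*/f)\le\epsilon^2$, then $\bbP^*(I_n\le e^{-2n\epsilon^2})\le1/(n\epsilon^2)$.
\item[(F3)] (Sauer, Dudley.) A class of sets of VC dimension $d$ has at most $(l+1)^d$ traces on $l$ points. The positivity sets of a $d$-dimensional vector space of functions have VC dimension at most $d$.
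\end{enumerate}

\subsection{Auxiliary results}

Let $\Theta_L$ be the set on which $\|\gamma\|,|\log\sigma|,|\log\nu|$ and all $\|w_j\|_\infty$ are at most $L$. Let $d(\vartheta,\vartheta^*)$ be the largest of $\|\gamma-\gamma^*\|$, $|\sigma-\sigma^*|$, $|\nu-\nu^*|$ and the $\|w_j-w_j^*\|_\infty$.

\begin{lemma}\label{le:dens}
Fix $L$. The map $\vartheta\mapsto f_\vartheta(y|x)$ is continuous, and on $\Theta_L$,
\[
c(1+|y|)^{-\nu-1}\le f_\vartheta(y|x)\le C(1+|y|)^{-\nu-1}.
\]
If $\vartheta^*\in\Theta_L$ has $L$-Lipschitz curves $w_j^*$, $f^*=f_{\vartheta^*}$ and $d(\vartheta,\vartheta^*)\le\epsilon\le c$, then $d_{KL}(f^*,f_\vartheta)$ and $\E^*\log^2(f^*/f_\vartheta)$ are at most $C\epsilon^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:ode}, $Q(t|x)=T_x(\beta_0(t))$, where $T_x(v)=z^T\gamma+\int_{\gamma_0}^v\{1+x^TH(w(G(y)))\}dy$. Thus
\begin{equation}\label{eq:dens}
f_\vartheta(y|x)=\frac{\dot G(v)}{\dot\zeta(\zeta^{-1}(G(v)))\,\{1+x^TH(w(G(v)))\}},\qquad v=T_x^{-1}(y).
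\end{equation}
On $\Theta_L$, $\mu$ is bounded, and by \eqref{eq:H} both factors of the denominator are bounded away from zero and infinity. Hence $1+|v|\asymp1+|y|$, and the first two claims follow.

For the last claim, $|\mu-\mu^*|$, $\|\log\dot\zeta-\log\dot\zeta^*\|_\infty$ and $\|\zeta^{-1}-\zeta^{*-1}\|_\infty$ are at most $C\epsilon$. Differentiating the Student log density in its parameters gives $|\log\dot G(v)-\log\dot G^*(v)|\le C\epsilon\log(e+|v|)$, and so $\|G-G^*\|_\infty\le C\epsilon$. Therefore $\|\dot T_x-\dot T_x^*\|_\infty\le C\epsilon$, and $v^*=T_x^{*-1}(y)$ satisfies $|v-v^*|\le C\epsilon(1+|y|)$. The derivatives of $G^*$ and $\log\dot G^*$ at $v$ are $O(1/(1+|v|))$, so replacing $v$ by $v^*$ changes these functions by $O(\epsilon)$. Now \eqref{eq:dens} shows that $\Delta=\log(f^*/f_\vartheta)$ satisfies $|\Delta|\le C\epsilon\log(e+|y|)$. Both $\E^*\Delta^2$ and $\E^*\Delta=\E^*(\Delta+e^{-\Delta}-1)$ are bounded by $\E^*\Delta^2e^{|\Delta|}\le C\epsilon^2$.
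\end{proof}

\begin{lemma}\label{le:stab}
Fix $\alpha,L,\tau$. If $f^*\in\scH(\alpha,L)$ and $\delta=\|f_\vartheta-f^*\|_1\le\tau/8$, then $\|\theta-\theta^*\|_\tau\le C\delta$.
\end{lemma}

\begin{proof}
Let $\delta_x=\|f_\vartheta(\cdot|x)-f^*(\cdot|x)\|_1$ and $\phi(t)=F^*(Q(t|x)|x)$, where $F^*$ is the true conditional distribution function. A change of variables gives $\int_0^1|\dot\phi-1|=\delta_x$, so $|\phi(t)-t|\le\delta_x$. Also $Q=Q^*\circ\phi$ and $q=(q^*\circ\phi)\dot\phi$. The function $q^*(\cdot|x)$ is bounded and Lipschitz on $[\tau/2,1-\tau/2]$. Hence, when $\delta_x\le4\delta$,
\[
\sup_{[\tau,1-\tau]}|Q-Q^*|+\int_\tau^{1-\tau}|q-q^*|\le C\delta.
\]
The event $\delta_X\le4\delta$ has probability at least $3/4$, so \eqref{eq:cX} gives $\E^*[|Z^Tv|;\delta_X\le4\delta]\ge c_X\|v\|/4$ for all $v$. Apply this to $v=\theta(t)-\theta^*(t)$ and to its derivative.
\end{proof}

Write $W_\lambda=W_0(\lambda\,\cdot)$, restricted to $[0,1]$.

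\begin{lemma}\label{le:gp}
We have $\E\|W_\lambda\|_\infty\le C(1+\lambda)$ and $\Pr\{e_D(W_\lambda)>u\}\le2\exp(-u^2/(8\varrho^2))$, where, for an absolute constant $c_0\in(0,1)$,
\[
\varrho=\varrho(D,\lambda)=\begin{cases}C\lambda\exp\{-c_0\min(D,D^2/\lambda^2)\},&\lambda\ge1,\\ C\lambda^De^{-c_0D},&\lambda<1.\end{cases}
\]
\end{lemma}

\begin{proof}
The Sobolev norm $(\|g\|_2^2+\|\dot g\|_2^2)^{1/2}$ dominates $c\|g\|_\infty$, which gives the first claim. Let $r(b)$ be the Sobolev distance from $t\mapsto e^{ibt}$ to the complex polynomials of degree at most $D$. Then $r(b)\le1+|b|$, and $r(b)\le2|b|^{D+1}/D!$ by Taylor's theorem. The spectral law of $W_0$ is that of $\Omega\sim N(0,2)$. Since orthogonal projection is linear, $\E e_D(W_\lambda)^2\le C\E r(\lambda\Omega)^2$.

For $\lambda\ge1$ use the Taylor bound when $|\lambda\Omega|\le D/6$, and the first bound otherwise. For $\lambda<1$ use the Taylor bound and $\E\Omega^{2D+2}\le(CD)^{D+1}$. In both cases $\E e_D(W_\lambda)^2\le\varrho^2$. As $e_D$ is a continuous seminorm, the tail bound is Borell's inequality \citep[Proposition A.2.1]{vdVW96}.
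\end{proof}

\begin{lemma}\label{le:mass}
Let $u=\sqrt N$ for the original prior and $u=\log N$ for the modified prior. For large $N$, uniformly over $\|g\|_{C^\alpha}\le L$,
\[
\pi\{\|w_j-g\|_\infty\le CN^{-\alpha}\}\ge e^{-CNu}.
\]
In particular, $w_j$ has full support in $C[0,1]$.
\end{lemma}

\begin{proof}
Under either prior, the event $N/\sqrt u\le\lambda_j\le2N/\sqrt u$, $u\le\log\kappa_j\le u+1$ has probability at least $e^{-CNu}$. Condition on such values $\lambda,\kappa$.

Extend $g$ to a compactly supported function with comparable H\"older norm. Convolve it with $Nk(N\cdot)$, where $k$ is even and has a smooth Fourier transform that is supported in $[-1,1]$ and equals one near zero. The result $g_N$ has $\|g_N-g\|_\infty\le CN^{-\alpha}$, bounded $L_2(\bbR)$ norm and spectrum in $[-N,N]$. On that interval the spectral density of $\kappa W_\lambda$ is at least $c\kappa^2\lambda^{-1}e^{-N^2/(4\lambda^2)}\ge ce^{7u/4}/N\ge c$. So $g_N$ has bounded norm in the reproducing kernel Hilbert space of $\kappa W_\lambda$. By the Cameron--Martin inequality it suffices to show $\Pr(\|W_\lambda\|_\infty\le\delta)\ge e^{-CNu}$, where $\delta=N^{-\alpha}/\kappa\ge e^{-Cu}$.

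Take $D$ to be a large multiple of $N$. By Lemma \ref{le:gp}, with probability at least $1/2$ both $e_D(W_\lambda)\le\delta/2$ and $\|W_\lambda\|_\infty\le C\lambda$. A volume bound in the space of polynomials covers this event by $(C\lambda/\delta)^{D+1}\le e^{CNu}$ uniform balls of radius $\delta$. By Anderson's inequality none of these balls is more probable than the centered one.
\end{proof}

\subsection{Proof of Theorem \ref{th:support}}\label{a:support}

\underline{Only if part.} Take $\vartheta$ with $d_{KL}(f^*,f_\vartheta)<\infty$. Then $\log^+(f^*/f_\vartheta)$ is integrable and $f_\vartheta(y|x)$ is bounded, which gives (iii). Jensen's inequality and Lemma \ref{le:dens} give (ii), because
\[
\frac\nu2\,\E^*\log(1+|Y|)\le d_{KL}(f^*,f_\vartheta)+\log\int(1+|y|)^{\nu/2}f_\vartheta<\infty.
\]
By Pinsker's inequality there are model elements $f_k$, with curves $\theta_k$, such that $f_k(\cdot|x)\to f^*(\cdot|x)$ in $L_1$ for $f_X$-almost every $x$. At such $x$ the quantile functions converge outside a countable set. Choose $p+1$ affinely independent such points, and define $\theta^*(t)$ by interpolating the true quantiles at them. Then $\theta^*$ is left continuous and $\theta_k\to\theta^*$ outside a countable set. Taking limits and using left continuity proves (i).

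\medskip\noindent\underline{If part.} \emph{Step 1: interpolation.} Let $e_0=(1,0,\dots,0)^T$ and $m\ge3$. On $[1/m,1-1/m]$ let $\theta_m$ interpolate $\theta^*$ linearly between the nodes $i/m$. On the left and right remaining intervals put, respectively,
\[
\theta_m(t)=\theta^*(\tfrac1m)-\Big(\frac1{mt}-1\Big)e_0,\qquad \theta_m(t)=\theta^*(1-\tfrac1m)+\Big(\frac1{m(1-t)}-1\Big)e_0.
\]
The function $q_m(t|x)=z^T\dot\theta_m(t)$ is nonnegative on $\scX$ and positive for $f_X$-almost every $x$. It thus defines a conditional density $f_m$. Write $Y=Q^*(U|X)$ with $U$ uniform and independent of $X$. The event $U\notin[1/m,1-1/m]$ contributes to $-\E^*\log f_m(Y|X)$ at most
\[
\frac{2\log m}m+2\E^*\big[\log(1+|Y-Q^*(\tfrac12|X)|);\,U\notin[\tfrac1m,1-\tfrac1m]\big],
\]
which tends to zero by (ii).

Off that event, $-\log f_m(Y|X)=\log q_m(U|X)$. Almost surely $F^*(\cdot|X)$ is differentiable at $Y$ with derivative $f^*(Y|X)>0$, and then $q_m(U|X)\to1/f^*(Y|X)$. Let $r_m(t|x)$ be the difference quotient of $\arctan Q^*(\cdot|x)$ over the grid cell containing $t$. For $t\in[1/m,1-1/m]$,
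\[
q_m(t|x)\le r_m(t|x)\big\{1+Q^*(\tfrac t2|x)^2+Q^*(\tfrac{1+t}2|x)^2\big\},\qquad \int_{1/m}^{1-1/m}r_m(t|x)\,dt\le4.
\]
The logarithm of the term in braces is integrable by (ii). Hence the variables $\log^+q_m(U|X)$, restricted to $U\in[1/m,1-1/m]$, are uniformly integrable. Fatou's lemma gives
\[
\limsup_m\{-\E^*\log f_m(Y|X)\}\le-\E^*\log f^*(Y|X)<\infty.
\]
The middle quantity exceeds $-\infty$ by (iii). Thus $d_{KL}(f^*,f_m)\to0$.

\emph{Step 2: entering the model.} Fix $m$. For large $k$, replace $\dot\theta_m$ by its linear interpolant on the $1/k$-neighborhood of each node, and add $e_0/k$ everywhere. Integrate from the value $\theta_m(1/2)$ at $1/2$ to obtain $\theta^{(k)}$. Its derivative is continuous, and $z^T\dot\theta^{(k)}>0$ on $\scX$. The map $\zeta=F_1\circ\beta_0^{(k)}$ is a bijection of $(0,1)$ whose derivative is positive and continuous, with finite positive limits at both ends. Near both ends $\dot\beta^{(k)}=0$. So $\theta^{(k)}$ is a model element, with $\sigma=\nu=1$, $w_0=\log\dot\zeta$ and $w=H^{-1}(\dot\beta^{(k)}/\dot\beta_0^{(k)})\circ\zeta^{-1}$.

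Now $\theta^{(k)}-\theta_m\to0$ uniformly, and its derivative tends to zero uniformly away from the nodes. Hence $f^{(k)}\to f_m$ almost everywhere. Uniformly in $k$ and $x$,
\[
q^{(k)}(t|x)\le C\{t(1-t)\}^{-2},\qquad 1+|Q^{(k)}(t|x)|\ge c\{t(1-t)\}^{-1},
\]
so $f^{(k)}(y|x)\ge c(1+|y|)^{-2}$. By (ii) and Fatou's lemma, $\limsup_kd_{KL}(f^*,f^{(k)})\le d_{KL}(f^*,f_m)$.

\emph{Step 3: positive mass.} The set $\{\vartheta:d_{KL}(f^*,f_\vartheta)<\epsilon\}$ is nonempty by Steps 1 and 2. It is open by Lemma \ref{le:dens}, (ii) and dominated convergence. By Lemma \ref{le:mass} it has positive prior mass.\qed

\subsection{Testing without bounds on location and scale}

The first lemma counts coefficient curves whose latent curves are close to polynomials.

\begin{lemma}\label{le:count}
Fix $A\ge1$ and let $D$ be large. Let $1\le R\le D^A$ and $D^{-A}\le\eta\le1$, and let $\scT\subset(0,1)$ have at most $D^A$ points. Consider the parameters with
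\[
\nu\le D^A,\qquad e_D(w_0)\le\eta/R,\qquad \|\theta(t)\|\le R\ \text{ for }t\in\scT\cup\{1/2\}.
\]
\begin{enumerate}
\item[(a)] They can be divided into at most $\exp(C_AD\log D)$ classes, within each of which $\beta_0(t)$ varies by at most $C\eta$ for every $t\in\scT$.
\item[(b)] For those that also have $e_D(w_j)\le\eta/R$ and $\|w_j\|_\infty\le e^D$, $1\le j\le p$, the same holds with $\theta$ in place of $\beta_0$.
\end{enumerate}
The constant $C$ depends only on $\scX$.
\end{lemma}

\begin{proof}
We attach a finite record to each parameter, and let a class consist of the parameters with a given record.

Cut $[-R,R]$ into equal cells of length between $\eta$ and $2\eta$. Delete those at distance less than $\eta$ from $\mu$. At most two intervals remain, and the deleted length is at most $6\eta$. Record these intervals, and treat each of them, $I=[y_0,y_1]$, as follows.

On $I$ we have $\dot\psi(y)=(\nu+1)\mathrm{Re}\{(y-\xi)^{-1}\}$ and $|y-\xi|\ge\eta$. If $|\xi|>e^{4D}$ put $\tilde\psi=0$. Otherwise obtain $\tilde\psi$ by moving $(\nu,\xi)$ to a point of an $e^{-4D}$-net of the pairs that can occur with this $I$. There are at most $e^{C_AD}$ choices. Each is monotone on $I$, and $\psi-\tilde\psi$ oscillates by at most $e^{-3D}$ there. Record $\tilde\psi$, extend it continuously by constants to $\bbR$, and put $\Gamma(y)=\int_0^ye^{-\tilde\psi}$.

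(a) Suppose $\tilde\psi$ is nondecreasing. In the other case exchange the roles of the two endpoints. Write $y_i=\beta_0(t_i)$. By \eqref{eq:ode} there is a polynomial $P$ of degree at most $D$ with
\[
\Big|\log\frac d{dt}\Gamma(\beta_0(t))-P(t)\Big|\le2\eta/R,\qquad t_0\le t\le t_1.
\]
Define $b$ by $\Gamma(b(t))=\Gamma(y_1)+\int_{t_1}^te^P$. The function $r\mapsto\Gamma(y_1)-\Gamma(y_1-r)$ is convex, increasing and zero at zero. Its values at $y_1-b(t)$ and $y_1-\beta_0(t)$ have ratio in $[e^{-2\eta/R},e^{2\eta/R}]$ for $t_0\le t<t_1$. By convexity, so do these two arguments. Since $b$ and $\beta_0$ are increasing, their truncations to $I$ differ by at most $C\eta$ on all of $(0,1)$.

By Rolle's theorem, two distinct functions of the form $\text{const}+\int_0^te^P$ agree at no more than $D+1$ points. Their subgraphs therefore have VC dimension at most $D+2$: the two alternating patterns on $D+3$ points would produce $D+2$ crossings. Record whether $b(t)>y$ for each $t\in\scT$ and each cell endpoint $y$. By (F3) there are at most $\exp(C_AD\log D)$ possibilities. The record determines the truncation of $\beta_0(t)$ to each $I$, and hence $\beta_0(t)$ itself, to within $C\eta$.

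(b) Let $\tilde G$ be the affine function of $\Gamma$ that agrees with $G$ at $y_0$ and $y_1$. On $I$ it takes values in $[0,1]$, and $|G-\tilde G|\le Ce^{-3D}$. By Markov's polynomial inequality, the best polynomial approximation to $w_j$ has derivative at most $4D^2e^D$ on $[0,1]$. Affine substitution preserves degree. Hence there is a vector $P=(P_1,\dots,P_p)^T$ of polynomials of degree at most $D$ with $\|w(G)-P(\Gamma)\|\le C\eta/R$ on $I$.

Let $y$ run over a grid in $I$ with mesh of order $\eta/D$, and $v$ over a grid in $[0,1]$ with mesh of order $\eta/R$. Record which of
\[
P_j(\Gamma(y)),\qquad P_j(\Gamma(y))^2-v^2\{1+\|P(\Gamma(y))\|^2\}
\]
are positive. These functions of $(y,v)$ lie in a vector space of dimension at most $4D+2$, so there are again at most $\exp(C_AD\log D)$ possibilities. They determine $S(P(\Gamma))$ on the grid to within $C\eta/R$. Each coordinate of $S\circ P$ is bounded and has at most $CD$ monotone pieces, because its derivative has the sign of a polynomial of degree at most $3D$. Its total variation is thus at most $CD$, and $S(P(\Gamma))$ is determined in $L_1(I)$ to within $C\eta$. Since $H$ is a bounded Lipschitz function of $S$, $H(w(G))$ is determined in $L_1[-R,R]$ to within $C\eta$. Finally record $\gamma$ to accuracy $\eta$, and use (a) and \eqref{eq:ode}.
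\end{proof}

For positive integers $D,R$ define the sieve
\[
\scF(D,R)=\big\{\omega:\ \nu\le D,\ \ \|w_j\|_\infty\le e^D,\ \ e_D(w_j)\le(DR^8)^{-1},\ \ 0\le j\le p\big\}.
\]
For either prior there is $c>0$ such that, for each fixed $A$, all large $D$ and all $R\le D^A$,
\begin{equation}\label{eq:sieve}
\pi\{\scF(D,R)^c\}\le e^{-cD}.
\end{equation}
Indeed, outside an event of probability $Ce^{-cD}$, we have $\lambda_j\le\sqrt D$ and $\kappa_j\le e^{c_0D/2}$ under the original prior, and $\lambda_j\le D/\log D$ and $\kappa_j\le D$ under the modified prior. For these values $\kappa_j\varrho(D,\lambda_j)$ decays faster than every power of $D$, and the conditional mean of $\|w_j\|_\infty$ is at most $e^{2D/3}$. Lemma \ref{le:gp}, Markov's inequality and the tail of $\nu$ give \eqref{eq:sieve}.

\begin{lemma}\label{le:test}
There is $K$, depending only on $\scX$, with the following property. Let $0<s<1/100$ and $R\ge K/s$. Suppose that
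\begin{equation}\label{eq:R}
\bbP^*(|Y|>c_XR)\le s,\qquad \bbP^*\{X\notin(1-1/R)\scX\}\le s,\qquad \bbP^*(B)\le s,
\end{equation}
the last for every Borel set $B\subset\scX\times\bbR$ whose $x$-sections have length at most $K/R$. Then there are tests $\phi_n$ with
\[
\E^*\phi_n\le\mathcal Ne^{-ns/2},\qquad \E_\vartheta(1-\phi_n)\le e^{-ns/2}
\]
for all $\vartheta$ with $\omega\in\scF(D,R)$ and $d_H(f_\vartheta,f^*)>9\sqrt s$. One can take $\log\mathcal N\le KDR^5$. If $A$ is fixed, $D$ is large and $R\le D^A$, one can instead take $\log\mathcal N\le C_AD\log D$.
\end{lemma}

\begin{proof}
By (F1), it suffices to cover the alternative by $\mathcal N$ convex sets at Hellinger distance at least $\sqrt s$ from $f^*$. Whenever $\bbP^*(B)\le s$, the set $\mathcal C(B)=\{f:\int_Bf\ge4s\}$ is of this kind.

\emph{Step 1: large coefficients.} Let $J=[8s,1-8s]$. If $\|\theta(t)\|>R$ for some $t\in J$, then \eqref{eq:cX} shows that $f_\vartheta\in\mathcal C(\{|y|>c_XR\})$. Use this as one of the covering sets. From now on $\|\theta\|\le R$ on $J$.

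\emph{Step 2: a partition of $J$.} We cut $J$ into at most $CDR^3$ intervals, depending on $\vartheta$, of three kinds.
\begin{itemize}
\item Over the \emph{flat} intervals, the total increase of $\beta_0$ is at most $C/R$.
\item The \emph{steep} intervals have total length at most $C/R$.
\item On each \emph{regular} interval, for all $x\in(1-1/R)\scX$, we have $q(t|x)\ge c/R^2$, and $\log q(\cdot|x)$ oscillates by at most $C/R$.
\end{itemize}
Declare the interval where $|\beta_0-\mu|<1/R$ flat. On each of the at most two remaining intervals, $\psi\circ\beta_0$ is monotone with oscillation at most $(D+1)\log(1+2R^2)$. Cut these into $CDR\log R$ pieces on which $\psi\circ\beta_0$ oscillates by at most $1/R$ and the best polynomial approximation to $w_0$ is monotone. By \eqref{eq:ode}, on each piece $\log\dot\beta_0$ is within $2/R$ of a continuous monotone function $\ell$.

Cut again where $\ell$ crosses a grid from $-\log R$ to $2\log R$ with mesh of order $1/R$. Pieces with $\ell\le-\log R$ are flat. Pieces with $\ell\ge2\log R$ are steep, since $\beta_0$ increases by at most $2R$ on $J$. On the others, $\dot\beta_0\ge c/R$ and $\log\dot\beta_0$ oscillates by at most $C/R$. As in the proof of Lemma \ref{le:count}(b), $H(w(\zeta))$ is within $C/R^8$ of a continuous function of total variation at most $CD$. So $CDR^2$ further cuts make its oscillation at most $C/R^2$ on each piece. By \eqref{eq:H}, the pieces that are neither flat nor steep are now regular.

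\emph{Step 3: counting.} Put $m=DR^4$, $\eta=1/(mR^3)$ and $\scT=\{i/m\}\cap J$. Divide the parameters into classes within which $\theta(t)$ varies by at most $C\eta$ for each $t\in\scT$. If $R\le D^A$, Lemma \ref{le:count}(b), with $7A+1$ in place of $A$, does this with $\exp(C_AD\log D)$ classes.

For the other bound, round each $\theta(t)$ to $\eta\mathbb Z^{p+1}$. Non-crossing gives $\|\dot\beta\|\le C\dot\beta_0$, so $\theta$ has total variation at most $CR$ on $J$. The first rounded value and the successive increments, divided by $\eta$, form an integer vector of length at most $l=(p+1)m$ and $\ell_1$ norm at most $l'=\lceil CmR^4\rceil$. There are at most $2^l\binom{l+l'}l\le\exp(Cm\log R)$ such vectors. It remains to cover each class that meets the alternative by one convex set.

\emph{Step 4: classes with ridges.} Call an interval between consecutive points of $\scT$ a cell. For a given parameter, call a cell flat or regular if it lies in an interval of that kind. The other cells have total length at most $C/R$.

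Suppose that some member of a class has flat cells of total length at least $4s$. Using that member's planes, let $B$ be the union over its flat cells $[t,t']$ of the sets $\{Q(t|x)-C\eta\le y\le Q(t'|x)+C\eta\}$. Since $q\le C\dot\beta_0$, the sections of $B$ have length at most $C/R+Cm\eta\le K/R$, for $K$ large. Every member of the class gives $B$ probability at least $4s$. So the class lies in $\mathcal C(B)$.

\emph{Step 5: the other classes.} Any two members $f,\tilde f$ of a remaining class share regular cells of total length at least $1-24s-C/R$. Fix such a cell and $x\in(1-1/R)\scX$. The images of the cell under the two quantile functions have length at least $c/(mR^2)=cR\eta$, and their endpoints differ by at most $C\eta$. Each conditional density has mass $1/m$ on its image, and is constant there up to a factor $1+C/R$. The minimum of the two densities therefore has mass at least $(1-C/R)/m$ on the intersection of the images. Summing over cells and integrating over $x$,
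\[
\int\min(f,\tilde f)\ge(1-s)(1-24s-C/R)(1-C/R)\ge1-26s
\]
for $K$ large. Hence $d_H^2(f,\tilde f)\le\|f-\tilde f\|_1\le52s$. If the class has a member at distance more than $9\sqrt s$ from $f^*$, the Hellinger ball of radius $8\sqrt s$ around that member is the required convex set.
\end{proof}

\subsection{Proofs of Theorems \ref{th:strong} and \ref{th:upper}}\label{a:upper}

We handle the improper prior by an invariance calculation of the type in \citet{BPV98}. Let $k=p+2$ and
\[
\tilde\Pi(d\vartheta)=\prod_{i\le k}f_\vartheta(Y_i|X_i)\,\Pi(d\vartheta),\qquad \Lambda_n=\prod_{k<i\le n}\frac{f_\vartheta(Y_i|X_i)}{f^*(Y_i|X_i)}.
\]
Let $1/\Xi$ be the absolute determinant of the matrix with rows $(1,X_i^T,Y_i)$, $i\le k$. Almost surely $\Xi<\infty$. Given $\omega$ and the predictors, the model density of the residual vector $((Y_i-Z_i^T\gamma)/\sigma)_{i\le k}$ is free of $(\gamma,\sigma)$. The map from $(\gamma,\sigma)$ to this vector is injective, with Jacobian $\sigma^{-k-1}/\Xi$. Changing variables gives, for every measurable set $E$ of shapes,
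\begin{equation}\label{eq:haar}
\tilde\Pi(\omega\in E)\le\Xi\,\pi(E).
\end{equation}
Thus $\tilde\Pi$ is finite, and it has the same null sets as $\Pi$. The posterior is proportional to $\Lambda_n\,d\tilde\Pi$. Write $\E_k$ for expectation given the first $k$ observations. Since $\E_k\Lambda_n\le1$, the posterior is almost surely proper.

Apply the test of Lemma \ref{le:test} to the other $n-k$ observations and call it $\phi$. By \eqref{eq:sieve} and \eqref{eq:haar},
\begin{equation}\label{eq:num}
\E_k\Big[(1-\phi)\int_{d_H(f_\vartheta,f^*)>9\sqrt s}\Lambda_n\,d\tilde\Pi\Big]\le\Xi\big\{e^{-cD}+e^{-(n-k)s/2}\big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:strong}]
Fix $s<1/100$ with $9\sqrt s<\epsilon$. The boundary of $\scX$ is a null set, and $\bbP^*$ is absolutely continuous with respect to $f_X(x)\,dx\,dy$. So \eqref{eq:R} holds for some fixed $R\ge K/s$. Take $D=\lfloor ns/(4KR^5)\rfloor$. Then $\E^*\phi$ and the right side of \eqref{eq:num} are exponentially small in $n$. By the Borel--Cantelli lemma, almost surely $\phi\to0$ and the bracket in \eqref{eq:num} is eventually at most $e^{-c'n}$, for some $c'>0$. By Theorem \ref{th:support} and (F2), applied conditionally to the normalized $\tilde\Pi$, $\int\Lambda_n\,d\tilde\Pi\ge e^{-c'n/2}$ eventually.
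\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
With $u$ as in Lemma \ref{le:mass}, let $N$ solve $nN^{-2\alpha}=Nu$. Then $N^{-\alpha}\asymp\epsilon_n$, and the set $\{d(\vartheta,\vartheta^*)\le C\epsilon_n\}$ has $\Pi$-mass at least $e^{-Cn\epsilon_n^2}$. By Lemma \ref{le:dens}, one integrable function dominates all of $\scH(\alpha,L)$. Hence $\Xi\le n$ and $\max_{i\le k}|Y_i|\le n$ with probability tending to one uniformly. On that event $d\tilde\Pi/d\Pi\ge n^{-C}$ on the set above. Lemma \ref{le:dens} and (F2) now give a constant $C_1$ such that
\begin{equation}\label{eq:den}
\inf_{f^*\in\scH(\alpha,L)}\bbP^*\Big\{\Xi\le n,\ \int\Lambda_n\,d\tilde\Pi\ge e^{-C_1n\epsilon_n^2}\Big\}\to1.
\end{equation}
Take $D=\lceil C_2n\epsilon_n^2\rceil$ and $s=C_3D(\log n)/n$. As $f_X$ is bounded, Lemma \ref{le:dens} shows that \eqref{eq:R} holds uniformly with $R$ a fixed power of $n$. Thus $R\le D^A$ for a fixed $A$. For $C_2,C_3$ large, the second bound on $\mathcal N$ gives $\E^*\phi\to0$, and the braces in \eqref{eq:num} are at most $e^{-(C_1+1)n\epsilon_n^2}$. Together with \eqref{eq:den}, this proves contraction at the radius $9\sqrt s\asymp\epsilon_n\sqrt{\log n}$. The claim about $\theta$ follows from Lemma \ref{le:stab} and $\|f-f^*\|_1\le2d_H(f,f^*)$.
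\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}\label{a:lower}

As in \citet{Castillo08}, we show that a small ball has too little prior mass to compete with the denominator in \eqref{eq:den}. The following estimate has to hold whatever the amplitude of the process.

\begin{lemma}\label{le:anti}
Fix $A$. Under the original prior, for large $D$, the probability that $e_D(w_0)>D^{-A}$ while $w_0$ oscillates by at most $D^A$ on some set of measure at least $1/4$ is at most $\exp(-cD^{3/2})$.
\end{lemma}

\begin{proof}
The event $\lambda_0>D^{3/4}$ has probability at most $C\exp(-cD^{3/2})$. Condition on $\lambda_0=\lambda\le D^{3/4}$ and $\kappa_0=e^u$, and put
\[
u_0=\begin{cases}\frac12c_0\min(D,D^2/\lambda^2),&\lambda\ge1,\\ \frac12c_0D+D\log(1/\lambda),&\lambda<1.\end{cases}
\]
If $u\le u_0$, then $e^u\varrho(D,\lambda)\le e^{-c\sqrt D}$. By Lemma \ref{le:gp}, $e_D(w_0)>D^{-A}$ then has probability at most $2\exp(-e^{c\sqrt D})$.

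Suppose $u>u_0$. Let $k=\lfloor\lambda\sqrt u\rfloor$ if $\lambda\ge1$, and $k=\lfloor\sqrt D\rfloor$ otherwise. In all cases $u\ge c\sqrt D$, $k\ge cD^{1/4}$ and $ku\ge cD^{3/2}$. Consider the grid $t+i/k$, $0\le i<k$, for a shift $t\in[0,1/k]$, and let $\rho=e^{-\lambda^2/k^2}$. Writing $\rho^{(i-j)^2}=\rho^{i^2}\rho^{j^2}(\rho^{-2i})^j$ and using Vandermonde's formula gives the known identity
\[
\det\big(\rho^{(i-j)^2}\big)_{0\le i,j<l}=\prod_{0\le i<j<l}\big(1-\rho^{2(j-i)}\big);
\]
see, for example, \citet{Crary14}. Ratios of successive determinants are conditional variances. So each grid value of $w_0$, given all earlier ones, has variance at least $e^{2u}v$, where $v=\prod_{l=1}^{k-1}(1-\rho^{2l})$. If $\lambda\ge1$, then
\[
-\log v\le\frac{k^2}{2\lambda^2}\int_0^\infty-\log(1-e^{-y})\,dy\le\frac{k^2}{\lambda^2}\le u.
\]
If $\lambda<1$, each factor of $v$ is at least $\lambda^2/k^2$, so $-\log v\le2k\log(k/\lambda)\le u$. The conditional standard deviations are therefore at least $e^{u/2}$.

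By successive conditioning and a union bound, the probability that some $\lceil k/8\rceil$ grid values lie within $D^A$ of each other is at most $2^k(D^Ae^{-u/2})^{k/8-1}\le e^{-cku}$. A set of measure at least $1/4$ contains at least $k/8$ grid points for at least one eighth of the shifts. By Fubini's theorem, the oscillation event has conditional probability at most $8e^{-cku}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\varphi$ be smooth and compactly supported in $(0,1)$, with $\int_0^1\varphi=0$ and $\int_0^{1/2}\varphi>0$. For a large multiple $M$ of four and a binary vector $\varsigma$, define the density
\[
g_\varsigma(v)=1+a_0M^{-\alpha}\sum_{M/4\le i<3M/4}\varsigma_i\,\varphi(Mv-i),\qquad 0\le v\le1,
\]
and let $\zeta_\varsigma$ be its quantile function. Let $f_\varsigma$ be the model element with $\gamma=0$, $\sigma=\nu=1$, $w=0$ and $w_0=-\log g_\varsigma\circ\zeta_\varsigma$. Its intercept is $b_\varsigma=F_1^{-1}\circ\zeta_\varsigma$, and $f_\varsigma(y|x)=g_\varsigma(F_1(y))\dot F_1(y)$. We have $\|g_\varsigma-1\|_{C^\alpha}\le Ca_0$, and $\zeta_\varsigma$ is bounded in $C^{\alpha+1}$. So $f_\varsigma\in\scH(\alpha,L)$ for a small fixed $a_0$.

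The Varshamov--Gilbert bound provides a set $\Sigma$ of at least $2^{M/16}$ vectors, any two differing in at least $M/16$ places. For distinct members, $d_H(f_\varsigma,f_{\varsigma'})\ge cM^{-\alpha}$ and $d_{KL}(f_\varsigma,f_{\varsigma'})\le CM^{-2\alpha}$. Fano's inequality, with $M$ a large multiple of $n^{1/(2\alpha+1)}$, proves (b); see \citet[Chapter 2]{Tsy09}.

For (a), let $\scT=\{i/(2M)\}\cap[1/4,3/4]$, and let $V(b)$ be the sum of the absolute increments of $b$ along $\scT$. All $b_\varsigma$ agree at the points $i/M$. If $\varsigma_i\ne\varsigma_i'$, then $b_\varsigma$ and $b_{\varsigma'}$ differ by at least $cM^{-\alpha-1}$ at $(i+1/2)/M$. Hence $V(b_\varsigma-b_{\varsigma'})\ge c_1M^{-\alpha}$ for distinct members of $\Sigma$. For small constants $c_2,c_3$ put
\[
D=\lfloor c_3M/\log M\rfloor,\qquad E_\varsigma=\{\vartheta:\ \nu\le D^2,\ \|f_\vartheta-f_\varsigma\|_1\le c_2M^{-\alpha}\}.
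\]
By Lemma \ref{le:stab} with $\tau=1/4$, every $\vartheta\in E_\varsigma$ has $\|\theta\|\le2$ on $[1/4,3/4]$ and $V(\beta_0-b_\varsigma)\le c_1M^{-\alpha}/3$.

Apply Lemma \ref{le:count}(a) with $R=2$, $\eta=M^{-\alpha-2}$ and $A=\alpha+3$. Within a class, the $V$-distance between intercepts is at most $CM\eta=o(M^{-\alpha})$. So each class meets at most one $E_\varsigma$, $\varsigma\in\Sigma$. For $c_3$ small there are fewer than $2^{M/16}$ classes. Choose $\varsigma\in\Sigma$ such that $E_\varsigma$ meets none. Every $\vartheta\in E_\varsigma$ then has $e_D(w_0)>\eta/2\ge D^{-A}$.

On $[1/4,3/4]$ we have $1\le\dot b_\varsigma\le C$. By Lemma \ref{le:stab}, for large $M$ each $\vartheta\in E_\varsigma$ satisfies $|\log\dot\beta_0|\le C$ and $|\beta_0-\mu|\ge1/20$ on a subset of $[1/4,3/4]$ of measure at least $1/4$. On this subset $\psi\circ\beta_0$ oscillates by at most $(\nu+1)\log81$. By \eqref{eq:ode}, $w_0$ oscillates there by at most $CD^2\le D^A$. Lemma \ref{le:anti}, the tail of $\nu$ and \eqref{eq:haar} now give, under $f^*=f_\varsigma$,
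\[
\E_k\int_{\|f_\vartheta-f^*\|_1\le c_2M^{-\alpha}}\Lambda_n\,d\tilde\Pi\le C\,\Xi\,\exp(-cD^{3/2}).
\]
Finally take $M\sim C_4n^{2/(4\alpha+3)}\log n$. For $C_4$ large, $cD^{3/2}\ge(C_1+1)n\epsilon_n^2$. By \eqref{eq:den}, the posterior mass of this $L_1$ ball tends to zero in mean. The ball contains the Hellinger ball of radius $c_2M^{-\alpha}/2$, which proves (a).
\end{proof}

\end{appendices}

\end{document}
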